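# Beyond Mean-Field Guides: A Sharp Threshold for Variational Inference with Softplus Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic variational inference fits a guide program to a model program by minimising an expected log density ratio. Lee, Yu, Rival and Yang proved that this objective exists for a large class of neural models, provided that the guide is mean-field. We study what happens without that proviso. Our setting is straight-line programs with normal distributions, softplus scales in the guide, and softplus or exponential scales in the model. The networks may use affine maps, relu, softplus, tanh, sigmoid, min and max.

For every choice of weights, the largest value of a network under guide noise of size $r$ is bounded, or grows like $r^m$ or $r^m\log r$ for an integer $m$. Applied to the networks that shrink the model's scales, this order gives a trichotomy, valid for almost every value of one bias. Below $r^2$, the log ratio has all moments. At $r^2$, its tail lies between two powers. Above $r^2$, it has no positive moment, and the objective and its importance-weighted variants are infinite. Two layers of latent variables never produce the last case. Three layers produce it with high probability when the scales come from wide random ReLU networks, however small the weights. For rational weights, recognising an order below $r^2$ is coNP-complete. With two latent layers, deciding whether the objective is finite is coNP-hard even without hidden units.

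## 1 Introduction

A user of a deep probabilistic programming language usually writes two programs. The model describes the data, and the guide describes a family of approximations to the posterior. Stochastic variational inference (SVI) then minimises the KL divergence from the guide to the posterior with sampled gradients. The inference engine does not check that this divergence is finite.

Lee et al. [1] isolated six requirements for the correctness of SVI with the score estimator, and gave conditions that imply them. Their condition on the model is generous: means may be neural networks, and standard deviations (*scales*) may be the softplus or the exponential of a network. Their assumption on the guide is restrictive: its means and scales may not depend on earlier samples. They showed that some restriction is needed, using scales such as $\exp(\exp(x^3))$. That leaves open whether a guide may safely use the ordinary networks that the model is allowed to use.

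We answer this question for guides with softplus scales. In general it may not, and the depth of the dependency graph alone does not tell us when it may. The deciding quantity is a growth order, which can be computed from the weights without integration.

Our contributions are as follows.

- We determine the upper tail of every network evaluated on a run of such a guide. Only two families of orders occur, $r^m$ and $r^m\log r$ (§4).
- We show that, outside a null set of biases, the order determines whether the log density ratio has all, some or none of its moments. With smoothness and local uniformity in the parameters, orders below $r^2$ give all six requirements (§5.1, §5.2).
- We show that the worst case is typical for wide random ReLU networks from depth three on (§5.3).
- We give an exact analysis for the order, and matching complexity lower bounds (§6).

All proofs appear in the Appendix.

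## 2 Dependent Guides and Their Failures by Examples

Write $\operatorname{sp}(t)=\log(1+e^t)$ for softplus, and $\mathcal N(\mu,\sigma)$ for the normal distribution with standard deviation $\sigma$.

### 2.1 A chain of scales

Fix $\alpha>0$ and a depth $d$, and consider this pair:

```
model:  x1, ..., xd ~ N(0, 1)
        observe 1 from N(0, sp(-xd))

guide:  x1 ~ N(theta, 1)
        xi ~ N(0, sp(alpha * x(i-1)))     for i = 2, ..., d
```

The supports match, all densities are smooth, and the model satisfies the growth condition of [1, §6.2]. The guide has finite entropy and finite moments of all orders. The only dangerous term of the objective is the expectation of $\operatorname{sp}(-x_d)^{-2}$, which is finite exactly when $\mathbb E\,e^{2x_d}$ is.

For $d=1$, the objective is finite, as [1] guarantees. For $d\ge2$,
$$\mathbb E\,e^{2x_d}=\mathbb E\exp\big(2\operatorname{sp}(\alpha x_{d-1})^2\big).$$
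So for $d=2$, the objective is finite for all $\theta$ exactly when $\alpha<1/2$. For $d=3$, the expectation conditional on $x_1$ is infinite whenever $\alpha\operatorname{sp}(\alpha x_1)\ge1/2$. The objective is then infinite for every $\alpha>0$ and every $\theta$.

The explanation is a comparison of exponents. Noise of size $r$ has probability $e^{-\Theta(r^2)}$, and it can push $x_d$ up to order $r^d$.

### 2.2 Depth is not the right measure

Now take the guide
$$x_1\sim\mathcal N(0,1),\quad x_2\sim\mathcal N(0,\operatorname{sp}(-x_1)),\quad x_3\sim\mathcal N(0,\operatorname{sp}(\min(x_1,x_2))),\quad x_4\sim\mathcal N(0,\operatorname{sp}(x_3)).$$
A large $x_1$ shrinks the scale of $x_2$. Noise of size $r$ can therefore make both variables large only up to order $\log r$. It follows that $x_3$ has order $r\log r$ and $x_4$ has order $r^2\log r$ (Example 4.2).

Keep the standard normal priors and the observation of §2.1. By Theorem 5.1, the observation scale $\operatorname{sp}(-\lambda x_3)$ is safe for every $\lambda>0$, although $x_3$ has depth three. The scale $\operatorname{sp}(-\lambda x_4)$ makes the objective infinite for every $\lambda>0$. Without the logarithmic factor, small $\lambda$ would be safe. An exact analysis must track both the interference between variables and this factor.

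## 3 Review of the Requirements and Notations

Let $p$ be the unnormalised density of a model, and $q_\theta$ the density of a guide. The *log ratio* is $\ell_\theta=\log(q_\theta/p)$. Probabilities and expectations are taken under the guide. We call $\mathbb E\,\ell_\theta$ the *objective*. When $Z=\int p$ is finite and positive, the KL divergence to the posterior is $\mathbb E\,\ell_\theta+\log Z$. The *score estimator* of its gradient is $\ell_\theta\nabla_\theta\log q_\theta$.

The requirements of [1, §5] ask for the following at every $\theta$.

- **R1.** $q_\theta$ vanishes wherever $p$ does.
- **R2.** $q_\theta(x)$ is differentiable in each coordinate of $\theta$.
- **R3.** $\int q_\theta\ell_\theta<\infty$.
- **R4.** This integral is continuously differentiable in each coordinate of $\theta$.
- **R5.** $\nabla_\theta\int q_\theta\ell_\theta=\int\nabla_\theta(q_\theta\ell_\theta)$.
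- **R6.** $\nabla_\theta\int q_\theta=\int\nabla_\theta q_\theta$.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may depend on the programs and may change between occurrences. The relation $\asymp$ means equality up to such constant factors.

## 4 Network Programs and Their Orders

### 4.1 Programs

A *cone function* is a function computed by a finite circuit of linear maps and relu gates. It is Lipschitz and positively homogeneous. It is linear on each of finitely many closed polyhedral cones that cover its domain.

A *network* is a measurable function $f$ with $\sup|f-\hat f|<\infty$ for some cone function $\hat f$. We call $\hat f$ the *skeleton* of $f$. It is unique, because $\hat f(x)=\lim_{t\to\infty}f(tx)/t$.

Networks are closed under composition, since skeletons are Lipschitz. They include all feed-forward compositions of the operations listed in [1, §6.2]: affine maps, relu, softplus, tanh, sigmoid, min and max. To get the skeleton, delete the biases, replace softplus by relu, and replace tanh and sigmoid by zero.

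A *guide of depth $d$* samples $x_1,\dots,x_n$, grouped into $d$ consecutive blocks, by
$$x_k=a_k(x)+\delta_k,\qquad \delta_k=\sigma_k\varepsilon_k,\qquad \sigma_k=\operatorname{sp}(b_k(x)).$$
The $\varepsilon_k$ are independent standard normal variables. The networks $a_k,b_k$ read only blocks earlier than that of $x_k$. Depth one is the mean-field case. We suppress $\theta$ when it is fixed.

A *model* has a density of the form
$$p(x)=\prod_{j=1}^J\mathcal N\big(v_j;\ a'_j(x)+\beta_j,\ \sigma'_j(x)\big),\qquad \sigma'_j=\operatorname{sp}(b'_j)\ \text{ or }\ \sigma'_j=\exp(b'_j).$$
Here $a'_j,b'_j$ are networks, $\beta_j\in\mathbb R$ is an output bias, and $v_j$ is a coordinate of $x$ or an observed constant. This covers straight-line programs that sample the same variables as the guide, in any order. Such programs satisfy the growth condition of [1, §6.2].

### 4.2 The order of a network

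Fix a guide and a network $f$. The equations $x_k=\hat a_k(x)+\delta_k$ define a map $x=\hat X(\delta)$. Consider the cone functions
$$g_k=\hat b_k\circ\hat X,\qquad h=\hat f\circ\hat X.$$
Think of $g_k$ as a gate that controls how much noise enters $x_k$.

For $1\le L\le r$, call $\delta\in\mathbb R^n$ *$(r,L)$-feasible* if each coordinate $k$ is in at least one of the following states:

| State | Constraint |
|---|---|
| shut | $\delta_k=0$ |
| ajar | $g_k(\delta)\ge-L$ and $\lvert\delta_k\rvert\le L$ |
| open | $g_k(\delta)\ge-1$ and $\lvert\delta_k\rvert\le r\,(2+g_k(\delta))$ |

The feasible set is closed and contains $0$. Induction over the blocks gives $\|\delta\|\le Cr^d$ on it. So we may define
$$V_f(r,L)=\max\{h(\delta):\delta\text{ is }(r,L)\text{-feasible}\}\ \ge 0.$$

**Lemma 4.1.** *There are an integer $m\ge0$, a number $\nu\in\{0,1\}$ and a constant $K\ge2$ such that*
$$K^{-1}r^mL^\nu\ \le\ \max(1,V_f(r,L))\ \le\ Kr^mL^\nu\qquad\text{whenever }K\le L\le r/K.$$
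*If the skeletons are given as circuits with rational weights, a suitable integer $K$ is computable in polynomial time.*

We call $(m,\nu)$ the *order* of $f$, and compare orders lexicographically. The bound on feasible points shows that the order is at most $(d,0)$.

**Example 4.2.** In §2.2, the maximum of $\min(\delta_1,\delta_2)$ over feasible points is $L$. Indeed, this minimum is at most $0$, $L$ or $1$ when the second coordinate is shut, ajar or open, and $\delta_1=\delta_2=L$ is allowed. Hence
$$V_{x_3}=r(2+L),\qquad V_{x_4}=r\big(2+r(2+L)\big).$$
The orders are $(1,1)$ and $(2,1)$.

The definition of $V_f$ discards the biases, the saturating units and the shape of softplus. The next theorem says that none of these affects the growth order.

**Theorem 4.3.** *Let $f$ have order $(m,\nu)$. There are $c,C>0$ such that, for all large $r$:*

*(a) if $\|\varepsilon\|\le r$, then $f(x)\le Cr^m(\log r)^\nu$;*

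*(b) if $(m,\nu)\ne(0,0)$, there is an event $G_r$ of probability at least $e^{-Cr^2}$ on which $\|\varepsilon\|\le Cr$ and $f(x)\ge cr^m(\log r)^\nu$.*

*In particular, if $m\ge1$, then as $t\to\infty$,*
$$-\log\Pr(f(x)>t)\ \asymp\ \big(t/(\log t)^\nu\big)^{2/m}.$$

## 5 Conditions for Inference with Dependent Guides

### 5.1 Condition for the requirement R3

The *order of a model-guide pair* is the largest order among the networks $-b'_1,\dots,-b'_J$.

**Theorem 5.1 (Trichotomy).** *Fix a pair as in §4.1, at one parameter value, and an index $j$ that attains its order. There is a Lebesgue-null set $\Xi\subseteq\mathbb R$ for which the following hold.*

*(a) If the order is below $(2,0)$, then $\mathbb E|\ell|^\gamma<\infty$ for every $\gamma>0$.*

*(b) If the order is $(2,0)$ and $\beta_j\notin\Xi$, then for large $t$,*
$$t^{-C}\le\Pr(\ell>t)\le t^{-c}.$$
*If every $b'_i$ is replaced by $\lambda b'_i$, the objective is finite for all small $\lambda>0$ and infinite for all large $\lambda$.*

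*(c) If the order is above $(2,0)$ and $\beta_j\notin\Xi$, then for large $t$,*
$$\Pr(\ell>t)\ge t^{-C/\log\log t}.$$
*Thus $\mathbb E|\ell|^\gamma=\infty$ for every $\gamma>0$, and the objective is $+\infty$. For every $N\ge1$, the importance-weighted bound of [2], formed from independent copies $\ell_1,\dots,\ell_N$, is*
$$\mathbb E\log\frac1N\sum_{i=1}^Ne^{-\ell_i}=-\infty.$$

*The set $\Xi$ contains no $\beta$ with $\inf_x|v_j-a'_j(x)-\beta|>0$.*

Some exceptional set is necessary. If the model is the same program as the guide, then $\ell=0$ whatever the order.

Two simple designs always fall under (a).

- **Capped guide scales.** If every $b_k$ is bounded above, then $g_k\le0$ and feasible points satisfy $\|\delta\|\le2r$. So the mean-field assumption can be dropped for the means at no cost to R3.
- **Floored model scales.** A scale $\operatorname{sp}(f)+c$ equals $\operatorname{sp}(b)$ for a network $b$ with skeleton $\operatorname{relu}(\hat f)$. Then $-b$ has order $(0,0)$.

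### 5.2 Condition for the requirements R4–R6

The remaining requirements also involve the small scales of the guide.

**Corollary 5.2.** *Suppose that one coordinate of $\theta$ is an additive bias of $a_k$ and occurs nowhere else. The corresponding component of $\nabla_\theta\log q_\theta$ has all, some but not all, or none of its positive moments, according as the order of $-b_k$ is below, equal to, or above $(2,0)$. In the last case R6 fails, whatever the model.*

Subcritical orders suffice for all the requirements if they hold uniformly in the parameters.

**Theorem 5.3.** *Let $a_k(\theta,x)$ and $b_k(\theta,x)$ be continuously differentiable in $\theta$ for each $x$. Suppose that every compact set $\Theta$ of parameters has a constant $C$ such that, for all $\theta\in\Theta$:*

*(i) each $a_k$ and $b_k$ is within $C$ of a $C$-Lipschitz skeleton, and its $\theta$-gradient has norm at most $C(1+\|x\|)^C$;*

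*(ii) $V_f(r,1)\le Cr$ for all $r\ge1$ and all $f$ among the $-b_k$ and the $-b'_j$.*

*Then R1–R6 hold, and the score estimator has all moments at every $\theta$. If the skeletons do not depend on $\theta$, then (ii) holds exactly when all these $f$ have order below $(2,0)$.*

### 5.3 The worst case is typical

A *random network* is a fully connected ReLU network with at most $\Lambda$ affine layers. Each layer, including the output layer, has at least $w$ units. The weights are independent, with symmetric distributions that have no atoms. The biases are arbitrary.

**Theorem 5.4.** *Let $1\le m\le d$. For $i=2,\dots,m$, suppose that the $b_k$ of block $i$ are the outputs of a random network whose inputs include block $i-1$. Suppose that some of the $b'_j$ form the outputs of a random network whose inputs include block $m$ and no later block. The networks may share weights, and the rest of the pair is arbitrary. Then, with probability at least*
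$$1-n\Lambda2^{-w}$$
*over the weights, the pair has order at least $(m,0)$.*

The theorem places no lower bound on the size of the weights. Together with Theorem 5.1, it gives a depth threshold.

- At depth one, the objective is always finite.
- At depth two, it can always be made finite by multiplying the model's scale networks by a small positive constant.
- If the theorem applies with $m\ge3$, then with the stated probability the objective is infinite for almost all biases $\beta_j$. No such rescaling helps.

## 6 Analysis

In this section, skeletons are given as circuits with rational weights. The analysis computes $K$ from Lemma 4.1, and then solves one piecewise-linear optimisation problem for each network of interest.

**Theorem 6.1 (Soundness and completeness).** *For every $(m,\nu)>(0,0)$, a network $f$ has order at least $(m,\nu)$ if and only if*
$$V_f(K^6,K^3)\ \ge\ K^{6m+3\nu-1}.$$
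*Deciding this property is in NP.*

So the analysis is exact even for networks with tanh, sigmoid and softplus units, and it uses only rational arithmetic. Its worst-case complexity cannot be improved unless P = NP.

**Theorem 6.2.** *Deciding whether a pair has order below $(2,0)$ is coNP-complete. Deciding whether it has order above $(2,0)$ is NP-complete. Already at depth three, it is NP-hard to distinguish pairs that satisfy R1–R6 from pairs whose objective is infinite at every $\theta$.*

At the critical order, R3 depends on constants that the order forgets. These constants are a separate source of hardness, which is present even when every network is affine. A symmetric matrix $M$ is *strictly copositive* if $v^\top Mv>0$ for every non-zero $v\ge0$.

**Theorem 6.3.** *Given a matrix $W$, let the guide sample a standard normal vector $u$ and then $z_i\sim\mathcal N(0,\operatorname{sp}((Wu)_i))$. Let the model have standard normal priors and observe $1$ from $\mathcal N(0,\operatorname{sp}(-\sum_iz_i))$. The objective is finite if and only if $I-4WW^\top$ is strictly copositive. For rational $W$, deciding this is coNP-hard.*

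## 7 Related Work, Conclusion and Limitation

**Related work.** The closest work is [1], which supplies the requirements and the class of models. Later work verifies smoothness of program densities [3], and derives gradient estimators compositionally under domination hypotheses [4]. Khajwal et al. [5] enforce integrability with a type system that restricts the use of exponentials and logarithms. These approaches give sufficient conditions. Karwowski et al. [6] illustrate integrability failures of the score with a mean of the form $\theta e^{\alpha z^2}$, which grows much faster than any network. Mattei and Frellsen [7] show that vanishing model variances can make the likelihood unbounded over the parameters. The divergence studied here occurs at a fixed parameter value.

It is known that repeated multiplication by normal variables gives tail exponents of the form $2/m$. Vladimirova et al. [8] establish this for units of Bayesian neural networks. Jaini et al. [9] study the tails of Lipschitz triangular flows. Liang et al. [10] give a static tail analysis whose rules combine independent variables. Theorem 4.3 allows arbitrary dependence and cancellation within our class of programs. We know of no earlier exact classification for this class, and of no earlier appearance of its logarithmic orders.

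We borrow several proof techniques. Solving linear programs over rational functions is due to Jeroslow [11]. Guessing activation patterns and encoding satisfiability follow Katz et al. [12]. The sign argument in Theorem 5.4 is standard in work on dying ReLUs [13]. Hardness of copositivity is due to Murty and Kabadi [14], and we use its well-known derivation from the Motzkin–Straus theorem [15].

**Conclusion.** For the programs considered here, the mean-field assumption can be removed from the means of a guide, but not in general from its scales. Outside a null set of biases, the log ratio keeps all its moments exactly when the order is below $r^2$. Wide random networks exceed $r^2$ at depth three.

**Limitation.** We treat straight-line programs with normal distributions. We do not classify guides with exponential scales, or networks that multiply an unbounded activation by another activation. At the critical order, the analysis does not decide R3. It treats one skeleton at a time, so it does not decide hypothesis (ii) of Theorem 5.3 when the skeleton varies with $\theta$. The events that make the objective infinite may be too rare to appear in a given training run. The analysis has not been implemented.

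## A Proofs of Lemma and Theorem in §4

We use four elementary facts about softplus.

- **(S1)** $e^{-t}\le1/\operatorname{sp}(t)\le1+e^{-t}$.
- **(S2)** $0<\operatorname{sp}'/\operatorname{sp}\le1$. Hence $\operatorname{sp}(t+B)\le e^B\operatorname{sp}(t)$ for $B\ge0$.
- **(S3)** $|\log\operatorname{sp}(t)|\le1+|t|$.
- **(S4)** $(2+t)/4\le\operatorname{sp}(t)\le2+t$ for $t\ge-1$.

The first three follow from $u/(1+u)\le\log(1+u)\le u$ with $u=e^t$. For (S4), both $\operatorname{sp}(-1)$ and the values of $\operatorname{sp}'$ on $[-1,\infty)$ lie in $[1/4,1]$.

**Proof of Lemma 4.1.** Cover $\mathbb R^n$ by finitely many closed polyhedral cones on which $h$ and all the $g_k$ are linear. Choose one cone, and one state for each coordinate. These choices define a bounded polyhedron containing $0$, and the feasible set is the union of these polytopes. In the defining inequalities, the coefficients are affine in $r$ and independent of $L$. The right-hand sides are $0$, $1$, $L$ or $2r$.

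A *candidate* consists of one such polytope and $n$ of its inequalities whose determinant is not the zero polynomial in $r$. Its point is obtained by making those inequalities tight. The maximum $V_f(r,L)$ is attained at a vertex, and hence at the point of a candidate. By Cramer's rule, the value of $h$ at that point and the slack of each inequality have the form
$$\frac{P(r)+L\,Q(r)}{\Delta(r)}\tag{1}$$
with polynomials $P,Q,\Delta$ and $\Delta\neq0$. Here $h$ means the linear function attached to the chosen cone.

Only finitely many polynomials occur. Choose $H\ge2$ such that each non-zero one, $U$, satisfies
$$H^{-1}r^{\deg U}\le|U(r)|\le Hr^{\deg U}\qquad(r\ge H).\tag{2}$$
In particular, $U$ has constant sign for $r\ge H$. Put $K=2H^2$, and consider the region $K\le L\le r/K$.

Take an expression (1) that is not identically zero, with the convention $\deg0=-\infty$. If $\deg Q\ge\deg P$, then (2) and $L\ge K$ give $|LQ|\ge2|P|$. Otherwise, (2) and $r\ge KL$ give $|P|\ge2|LQ|$. In both cases the expression has constant sign on the region. Its absolute value is within a factor $K$ of $r^iL^\iota$, for a fixed integer $i$ and a fixed $\iota\in\{0,1\}$.

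So each candidate's point lies in its polytope either throughout the region or nowhere in it. Collect the pairs $(i,\iota)$ for the values of those candidates that lie in their polytopes and have positive value. Let $(m,\nu)$ be the lexicographic maximum of these pairs and $(0,0)$. Since $1\le L\le r$, the monomial $r^mL^\nu$ is the largest of the corresponding monomials. This proves the bounds.

For rational circuits, use the cones given by activation patterns. All the linear forms then have coefficients of polynomial bit length, uniformly over the patterns. After clearing denominators, the Leibniz formula bounds the sum of the absolute coefficients of every polynomial in (1) by a number $S=2^{\mathrm{poly}}$, computable from the input length. A non-zero integer polynomial with this bound satisfies
$$r^{\deg U}/2\le|U(r)|\le Sr^{\deg U}\qquad(r\ge2S).$$
So $H=2S$ works. ∎

**Proof of Theorem 4.3.** Write $V=V_f$. It is non-decreasing in $r$ and in $L$. Dividing $\delta$ by $\lambda\ge1$ keeps shut coordinates shut and open coordinates open, and it divides the bound for ajar coordinates by $\lambda$. Hence
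$$V(r,L)\le\lambda V(r,L/\lambda)\qquad(1\le\lambda\le L).\tag{3}$$

Let $X(\delta)$ solve the true equations $x_k=a_k(x)+\delta_k$. By induction over the blocks, $X-\hat X$ is bounded. So there is $B\ge0$ such that $h$ and all $g_k$ are $B$-Lipschitz for the maximum norm, and
$$|b_k(X(\delta))-g_k(\delta)|\le B,\qquad|f(X(\delta))-h(\delta)|\le B.\tag{4}$$
The constant $B$ depends only on $n$, the Lipschitz constants of the skeletons, and the distances from the networks to their skeletons.

*Part (a).* Let $\|\varepsilon\|\le r$ with $r\ge3$, and put $\rho=e^{2B}r$. Obtain $\delta'$ from $\delta$ by setting to zero every coordinate with $|\delta_k|\le1$. Then
$$b_k(x)\le g_k(\delta')+2B,\qquad f(x)\le h(\delta')+2B.$$
By (S2), every non-zero coordinate of $\delta'$ satisfies
$$1<|\delta'_k|\le\rho\operatorname{sp}(g_k(\delta')).$$
If $g_k(\delta')\ge-1$, this coordinate is open at level $\rho$, by (S4). Otherwise, (S1) gives $1<|\delta'_k|\le\rho e^{g_k(\delta')}$, so
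$$g_k(\delta')\ge-\log\rho\quad\text{and}\quad|\delta'_k|\le\rho.$$

A coordinate of the second kind is ajar for $L=\rho$. It also becomes open when $\delta'$ is divided by $\log\rho$. Thus $\delta'$ is $(\rho,\rho)$-feasible, and $\delta'/\log\rho$ is $(\rho,1)$-feasible. Therefore
$$f(x)\le2B+\min\{V(\rho,\rho),\ V(\rho,1)\log\rho\}.\tag{5}$$

Let $\rho\ge K^2$. If $\nu=1$, Lemma 4.1 gives
$$V(\rho,1)\le V(\rho,K)\le K^2\rho^m.$$
If $\nu=0$, the lemma and (3) give
$$V(\rho,\rho)\le KV(\rho,\rho/K)\le K^2\rho^m.$$
In both cases, (5) proves (a).

*Part (b).* Put $L=\frac12\log r$, and let $\delta^*$ attain $V(r,L)$. For large $r$, Lemma 4.1 gives $h(\delta^*)\ge r^mL^\nu/K$, because the right-hand side exceeds $1$. Also $\|\delta^*\|\le Cr^d$. Set $C_1=8e^{2B}$ and
$$G_r=\{\|\delta-\delta^*\|\le1\ \text{ and }\ \|\varepsilon\|\le C_1r\}.$$
On $G_r$ we have $f(x)\ge h(\delta^*)-2B$, which is the required lower bound.

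To bound $\Pr(G_r)$, condition on values of $\varepsilon_1,\dots,\varepsilon_{k-1}$ that satisfy the constraints for their coordinates. These values determine $\sigma_k$. Write $g=g_k(\delta^*)$. Since $g_k$ reads only earlier coordinates, (4) gives $|b_k(x)-g|\le2B$. Hence
$$e^{-2B}\operatorname{sp}(g)\le\sigma_k\le Cr^d.$$
We distinguish the state of coordinate $k$ in $\delta^*$.

- *Shut.* Both constraints hold if $|\varepsilon_k|\le\min(1,1/\sigma_k)$. This has probability at least $cr^{-d}$.
- *Ajar.* By (S1), $\operatorname{sp}(g)\ge e^{-L}/2=r^{-1/2}/2$. So $(|\delta_k^*|+1)/\sigma_k\le2e^{2B}(L+1)\sqrt r\le C_1r$.
- *Open.* Here $|\delta_k^*|+1\le2r(2+g)$. By (S4), again $(|\delta_k^*|+1)/\sigma_k\le C_1r$.

In the last two cases, the condition $|\sigma_k\varepsilon_k-\delta_k^*|\le1$ defines an interval of length $2/\sigma_k$ inside $[-C_1r,C_1r]$. Its probability is at least $cr^{-d}e^{-C_1^2r^2/2}$. Multiplying the $n$ conditional bounds gives $\Pr(G_r)\ge e^{-Cr^2}$.

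For the tail estimate, take $r$ to be a suitable constant multiple of $(t/(\log t)^\nu)^{1/m}$ in each part, and use
$$\Pr(\|\varepsilon\|>r)\le2ne^{-r^2/2}.\tag{6}$$
∎

## B Proofs of Theorems and Corollary in §5

Let $R=\max(r_0,\|\varepsilon\|)$ for a large constant $r_0$. By (6),
$$\mathbb E\,e^{\gamma R^2}<\infty\qquad(\gamma<1/2).\tag{7}$$
Induction over the blocks gives $\|x\|\le CR^d$. Expanding the normal densities and using (S3), we get
$$\ell=\sum_{i=1}^J\frac{(v_i-a'_i(x)-\beta_i)^2}{2\sigma'_i(x)^2}+O(R^{d+1}).\tag{8}$$
In particular, the negative part of $\ell$ has all moments. For both kinds of model scale,
$$e^{-b'_i}\le1/\sigma'_i\le1+e^{-b'_i}.\tag{9}$$

**Proof of Theorem 5.1.** Let $(m,\nu)$ be the order of the pair.

*Upper bounds.* If the order is below $(2,0)$, then Theorem 4.3(a), (8) and (9) give $|\ell|\le\exp(CR\log R)$. With (7), this proves (a).

At order $(2,0)$, the same argument gives $|\ell|\le\exp(CR^2)$, and (6) gives the upper tail bound in (b). After the $b'_i$ are multiplied by $\lambda$, the log ratio is bounded by a polynomial in $R$ times $\exp(C\lambda R^2)$, with $C$ independent of $\lambda$. This is integrable for small $\lambda$. None of these bounds restricts the biases.

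*The exceptional set.* Suppose that the order is at least $(2,0)$. Take the events $G_r$ of Theorem 4.3(b) for $f=-b'_j$. For large integers $r$, let
$$\Xi_r=\big\{\beta:\ \Pr\big(|v_j-a'_j(x)-\beta|<r^{-2}\ \big|\ G_r\big)>1/2\big\}.$$
The integral of this conditional probability over $\beta\in\mathbb R$ is $2r^{-2}$. So $\Xi_r$ has Lebesgue measure at most $4r^{-2}$. By the Borel–Cantelli lemma, $\Xi=\limsup_r\Xi_r$ is null. It contains no $\beta$ for which the residual is bounded away from zero.

*Lower bounds.* Let $\beta_j\notin\Xi$. For every large integer $r$, (8) and (9) show that, with probability at least $\frac12e^{-Cr^2}$,
$$\ell\ \ge\ \tfrac12r^{-4}\exp\big(2cr^m(\log r)^\nu\big)-O(r^{d+1})\ \ge\ \exp\big(cr^m(\log r)^\nu\big).\tag{10}$$
Given a large $t$, take the least $r$ for which the right-hand side exceeds $t$. At order $(2,0)$, we have $r^2=O(\log t)$. At higher orders, we have $r^2=O(\log t/\log\log t)$. These give the lower tail bounds in (b) and (c).

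When the $b'_i$ are multiplied by $\lambda$, the same events give (10) with $\lambda c$ in place of $c$. At order $(2,0)$, the expectation of the positive part of $\ell$ is then at least $\frac12e^{(\lambda c-C)r^2}$ for all large $r$. It is infinite when $\lambda>C/c$.

In case (c), $\Pr(\ell>t)$ eventually exceeds every negative power of $t$, so no positive moment is finite. Finally,
$$\log\frac1N\sum_ie^{-\ell_i}\le-\min_i\ell_i.$$
The negative part of $\min_i\ell_i$ is integrable. Its positive part has expectation $\int_0^\infty\Pr(\ell>t)^N\,dt=\infty$. So the importance-weighted bound is $-\infty$. ∎

**Proof of Corollary 5.2.** The component in question is $\varepsilon_k/\sigma_k$, and $\varepsilon_k$ is independent of $\sigma_k$. By (S1), its moment of order $\gamma$ is finite exactly when $\mathbb E\,e^{-\gamma b_k}$ is.

Let $(m,\nu)$ be the order of $-b_k$. By Theorem 4.3(a) and (7), this expectation is finite for all $\gamma$ below order $(2,0)$, and for small $\gamma$ at order $(2,0)$. For orders at least $(2,0)$, Theorem 4.3(b) bounds it below by $\exp(\gamma cr^m(\log r)^\nu-Cr^2)$ for all large $r$. So it is infinite for large $\gamma$ at order $(2,0)$, and for all $\gamma>0$ at higher orders. In the last case, $\int|\nabla_\theta q_\theta|=\infty$, so the right-hand side of R6 is undefined. ∎

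**Proof of Theorem 5.3.** Both densities are positive on $\mathbb R^n$, and $q_\theta(x)$ is continuously differentiable in $\theta$. So R1 and R2 hold.

Fix a compact set $\Theta$. By (i), the constant $B$ and the constants in (8) can be chosen uniformly on $\Theta$. By (5) and (ii), all the $-b_k$ and $-b'_j$ are at most $CR\log R$, again uniformly. Moreover,
$$\nabla_\theta\log q_\theta=\sum_k\Big(\frac{\varepsilon_k}{\sigma_k}\nabla_\theta a_k+(\varepsilon_k^2-1)\frac{\operatorname{sp}'(b_k)}{\operatorname{sp}(b_k)}\nabla_\theta b_k\Big).$$
By (S1), (S2), (8) and (9), both $|\ell_\theta|$ and $|\nabla_\theta\log q_\theta|$ are at most $\exp(CR\log R)$. So all their moments, and those of their product, are bounded on $\Theta$. This proves R3 and the claim about the estimator.

Let $F_\theta$ be $q_\theta$ or $q_\theta\ell_\theta$. Then $\nabla_\theta F_\theta=q_\theta Y_\theta$, where $Y_\theta$ is $\nabla_\theta\log q_\theta$ or $(1+\ell_\theta)\nabla_\theta\log q_\theta$. By the Cauchy–Schwarz inequality, for every measurable $A$ and every $\theta\in\Theta$,
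$$\int_A|\nabla_\theta F_\theta|\le C\Big(\int_Aq_\theta\Big)^{1/2}.\tag{11}$$

Let $\theta_i\to\theta$. By Scheffé's lemma, $q_{\theta_i}\to q_\theta$ in $L^1$, so these densities are uniformly integrable and tight. By (11), so are the gradients $\nabla_\theta F_{\theta_i}$. The gradients converge pointwise, and hence in $L^1$ by Vitali's theorem. Thus $\theta\mapsto\nabla_\theta F_\theta$ is continuous into $L^1$.

The fundamental theorem of calculus and Fubini's theorem now give, for every vector $u$,
$$\int F_{\theta+u}-\int F_\theta=\int_0^1u\cdot\Big(\int(\nabla_\theta F)_{\theta+su}\Big)\,ds.$$
The inner integral is continuous in the parameter. So $\int F_\theta$ is continuously differentiable, with gradient $\int\nabla_\theta F_\theta$. This proves R4–R6.

For the last claim, suppose first that $m\le1$. Then $V_f(r,1)\le V_f(r,K)\le K^2r$ for $r\ge K^2$, and monotonicity covers smaller $r$. Conversely, (ii) and (3) give $V_f(r,K)\le CKr$, which forces $m\le1$. ∎

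**Proof of Theorem 5.4.** The skeleton of a random network is the same network without biases. Feed it a fixed non-zero vector. Conditional on the input of a layer being non-zero, the pre-activations of that layer are independent, symmetric and almost surely non-zero. So with probability at least $1-2^{-w}$, one of them has a prescribed sign. Taking the layers in turn, the output has a coordinate of a prescribed sign with probability at least $1-\Lambda2^{-w}$.

Apply this to the basis vector $\mathbf e_k$ of each coordinate in blocks $1,\dots,m$. For a block $i<m$, use the scale network of block $i+1$ and ask for a positive output. For block $m$, use the model's network and ask for a negative output. By the union bound, all these requests succeed with probability at least $1-n\Lambda2^{-w}$.

On that event, we can choose coordinates $k_i$ in block $i$, for $i=1,\dots,m$, and an index $j$, such that
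$$\gamma_i=\hat b_{k_{i+1}}(\mathbf e_{k_i})>0\quad(i<m),\qquad\gamma_m=-\hat b'_j(\mathbf e_{k_m})>0.$$
The vector $\hat X(\mathbf e_{k_i})$ agrees with $\mathbf e_{k_i}$ on the first $i$ blocks. So for $f=-b'_j$, we have $g_{k_{i+1}}(\mathbf e_{k_i})=\gamma_i$ and $h(\mathbf e_{k_m})=\gamma_m$.

Put $\lambda_1=1$, $\lambda_{i+1}=\lambda_i\gamma_i/2$ and $\delta=\sum_{i\le m}\lambda_ir^i\mathbf e_{k_i}$. Coordinate $k_1$ is open because $g_{k_1}=0$. By homogeneity and the Lipschitz property,
$$g_{k_{i+1}}(\delta)=\lambda_i\gamma_ir^i+O(r^{i-1})\ge\lambda_{i+1}r^i$$
for large $r$, so $k_{i+1}$ is open too. All other coordinates are shut. Thus $\delta$ is feasible, and $h(\delta)=\lambda_m\gamma_mr^m+O(r^{m-1})$. The order is at least $(m,0)$. ∎

## C Proofs of Theorems in §6

**Proof of Theorem 6.1.** Let the true order be $(m',\nu')$. By Lemma 4.1, the number $\max(1,V_f(K^6,K^3))$ lies between $K^{6m'+3\nu'-1}$ and $K^{6m'+3\nu'+1}$. These intervals are disjoint, and they are ordered in the same way as the orders. This proves the equivalence.

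For membership in NP, we may assume $m\le d$, so all numbers have polynomial bit length. Guess the activation pattern and the state of each coordinate. Then check by linear programming that the resulting polytope contains a point where $h$ reaches the threshold. ∎

**Proof of Theorem 6.2.** The membership claims follow from Theorem 6.1.

For hardness, take a 3-CNF formula in $s$ variables. Give the literals of the $i$-th variable the values $z_i$ and $-z_i$. Let $\varphi(z)$ be the minimum, over the clauses, of the largest value of a literal in the clause. This is a cone function of polynomial size. It takes a positive value exactly when the formula is satisfiable.

Use the guide
$$x\sim\mathcal N(\theta,1),\qquad y\sim\mathcal N(0,\operatorname{sp}(x)),\qquad z_1,\dots,z_s\sim\mathcal N(0,\operatorname{sp}(|y|)).$$
The model has standard normal priors and observes $1$ from $\mathcal N(0,\operatorname{sp}(-\varphi(z)))$. Its normalising constant is finite, because $\mathcal N(1;0,\sigma)$ is bounded in $\sigma$. The skeletons do not depend on $\theta$.

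Suppose that the formula is unsatisfiable. Then $\varphi\le0$, and the pair has order $(0,0)$. The networks $-x$ and $-|y|$ have orders $(1,0)$ and $(0,0)$. So Theorem 5.3 gives R1–R6.

Suppose instead that $\tau\in\{-1,1\}^s$ satisfies the formula. Every coordinate of $\delta=(r,r^2,r^3\tau)$ is open, and $\varphi(r^3\tau)=r^3$. So the pair has order $(3,0)$. The residual of the observation is the constant $1$. By Theorem 5.1(c), the objective is infinite at every $\theta$. ∎

**Proof of Theorem 6.3.** By (8) and (9), the objective is finite exactly when
$$\mathbb E\exp\Big(2\sum_iz_i\Big)=\mathbb E\exp\big(2|\operatorname{sp}(Wu)|^2\big)\tag{12}$$
is finite. Put $\kappa=\max\{|W^\top v|:v\ge0,\ |v|=1\}$. Since
$$|\operatorname{relu}(Wu)|=\max\{v\cdot Wu:v\ge0,\ |v|\le1\},$$
we have $|\operatorname{sp}(Wu)|\le\kappa|u|+C$. So (12) is finite if $\kappa<1/2$.

For a vector $v$ that attains $\kappa$, we have $|\operatorname{sp}(Wu)|\ge\operatorname{relu}(v\cdot Wu)$. The variable $v\cdot Wu$ is centred normal with standard deviation $\kappa$. So (12) is infinite if $\kappa\ge1/2$. The inequality $\kappa<1/2$ says exactly that $I-4WW^\top$ is strictly copositive.

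For hardness, take a graph with $s$ vertices, adjacency matrix $A$ and independence number $\alpha$. Let $1\le k\le s$ be an integer. The Motzkin–Straus theorem [15], applied to the complement graph, states that
$$\min\Big\{v^\top(I+A)v:\ v\ge0,\ \sum_iv_i=1\Big\}=1/\alpha.$$
Hence $M=k(I+A)-\mathbf 1\mathbf 1^\top$ is strictly copositive exactly when $\alpha<k$. This property is coNP-hard.

The entries of $M$ are integers of absolute value at most $s$. So $s^2I-M$ is a symmetric, diagonally dominant integer matrix. It is therefore a sum of $O(s^3)$ matrices $ww^\top$, where each $w$ has the form $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_j$. To find them, first match the off-diagonal entries and then fill in the diagonal.

Let $W$ have the vectors $w/(2s)$ as its columns. Then $I-4WW^\top=M/s^2$. The objective is finite exactly when the graph has no independent set of size $k$. ∎
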